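# The Cost of Passing from Pseudomonotone to Quasimonotone Operators in Bilevel Split Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the lower-level evaluations needed to solve a bilevel split variational inequality problem to accuracy $\varepsilon$. The feasible set is bounded, the operators are Lipschitz continuous and normalized, and the split constraint is given by a nonexpansive mapping. Accuracy is measured by the lower-level residuals and by the upper-level inequality, tested on the feasible Minty solutions. For a pseudomonotone lower level, we show that $O(\varepsilon^{-12})$ evaluations suffice in any Hilbert space and for any monotone upper level. For a quasimonotone lower level and a $\beta$-strongly monotone upper level with $0<\beta\le 1/2$, we construct high-dimensional examples on which every randomized method needs $\varepsilon^{-\pi/\arcsin\beta}$ evaluations, up to logarithmic factors and a constant depending on $\beta$. This exponent is sharp. The polynomial bound tolerates relative errors of order $\varepsilon^4$ in the lower-level operator, whereas any positive absolute error brings back the lower bound for pseudomonotone operators.

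**Key Words and Phrases:** bilevel variational inequality, quasimonotone operator, pseudomonotone operator, Minty solution, lower complexity bound.

**2010 Mathematics Subject Classifications:** 47H05, 47J20, 47J25, 65K15, 90C60

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subset H_1$ be nonempty, closed and convex, and let $A:H_1\to H_1$. The solution sets of the variational inequality problem and of its Minty (dual) form are

$$VI(C,A)=\{z\in C:\langle Az,y-z\rangle\ge0\ \ \forall y\in C\},\qquad M(C,A)=\{z\in C:\langle Ay,y-z\rangle\ge0\ \ \forall y\in C\}.$$

The second set is closed and convex, and it is contained in the first when $A$ is continuous. Let $B:H_1\to H_2$ be bounded and linear, let $S:H_2\to H_2$ have fixed point set $F(S)$, and let $G:H_1\to H_1$. We consider the bilevel split variational inequality problem (BSVIP)

$$\text{find } z\in\Gamma \text{ such that } \langle Gz,p-z\rangle\ge0\ \ \forall p\in\Gamma,\qquad \Gamma:=\{p\in M(C,A):Bp\in F(S)\}. \tag{1}$$

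If $A$ is continuous and pseudomonotone, then

$$VI(C,A)=M(C,A). \tag{P}$$

Strongly convergent methods for pseudomonotone problems of this type were given by Anh et al. [2] and Ugwunnadi et al. [19].

Maluleka, Ugwunnadi, Aphane and Abass [15] proposed to replace pseudomonotonicity by quasimonotonicity. They define $\Gamma$ with $VI(C,A)$, but the passage from (20) to (21) in their proof uses (P), which quasimonotonicity does not imply. For $C=[-1,1]$ and $Ax=x^2$ we have $VI(C,A)=\{-1,0\}$ and $M(C,A)=\{-1\}$. With $Gx=x+\frac12$, the upper-level problem over $VI(C,A)$ has no solution. For this reason we state (1) with Minty solutions, and we ask how much is lost when (P) fails.

Quantitative results are available when the lower level is monotone. Samadi and Yousefian [18] and Boţ et al. [3] obtained polynomial rates by regularization. That approach uses the monotonicity of $A+tG$, whereas pseudomonotonicity is not preserved under such sums. For a single level with a Minty solution, Anagnostides et al. [1] gave a method that is polynomial in the dimension and in $\log(1/\varepsilon)$. Zhang et al. [21] showed that zero-respecting first-order methods cannot guarantee a two-sided upper-level error even for convex bilevel minimization. We therefore use a one-sided test: a point $x\in C$ is an **$\varepsilon$-solution** of (1) if

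$$\|x-P_C(x-Ax)\|\le\varepsilon,\qquad \|Bx-SBx\|\le\varepsilon,\qquad \langle Gx,p-x\rangle\ge-\varepsilon\quad\forall p\in\Gamma. \tag{2}$$

A point that passes this test for the larger set used in [15] also passes (2).

**Question:** Can an $\varepsilon$-solution be found with polynomially many evaluations, independently of the dimension and of the condition number of $G$? Does the answer change between pseudomonotone and quasimonotone operators?

We answer both parts for bounded $C$, nonexpansive $S$ and normalized Lipschitz operators (Assumption 1). Only evaluations of the lower-level data are counted.

* Under (P), $O(\varepsilon^{-12})$ evaluations suffice, even if $G$ is merely monotone (Theorem 1).
* Without (P), if $G$ is $\beta$-strongly monotone with $0<\beta\le1/2$, every randomized method needs $c_\beta(\varepsilon\ln^2(1/\varepsilon))^{-\pi/\arcsin\beta}$ evaluations in high dimension. This holds with linear $G$ and no split constraint. If $\beta$ may depend on $\varepsilon$, the bound is exponential in $\varepsilon^{-1/4}$ (Theorem 2 and Corollary 1).
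* The same lower bounds hold for pseudomonotone $A$ if its values carry an arbitrarily small absolute error (Corollary 2).

To our knowledge, neither the polynomial bound for a pseudomonotone lower level nor this separation of the two classes was known. Proposition 1 is included to show that the exponent of the lower bound cannot be raised.

Several of our tools are classical. Algorithm 1 combines the extragradient method [13], projection onto accumulated cuts [9], online gradient descent [22], and inexact projections by conditional gradient steps [14] with halving thresholds [4]. Normalized directions and local searches for a cut follow ideas in [17, 12]. The lower bound uses the random rotation argument of [16, 20, 5]. Lemma 7 uses a power-weighted trigonometric system, as does Gantumur's Galerkin counterexample [8]. Estimate (14) is a relaxed quasi-orthogonality inequality of the kind proved for nested subspaces by Feischl [6] and by Feischl and Niederkofler [7].

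The separation rests on two further constructions. The first makes approximate projections consistent with one convex set containing $\Gamma$, although that set may be much larger than $\Gamma$. The second turns the rule "return the first violated constraint" into a Lipschitz pseudomonotone operator.

## 2. Preliminaries

An operator $A$ on a real Hilbert space $H$ is called, with $x,y$ ranging over $H$,

(a) *$\beta$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\beta\|x-y\|^2$, and *monotone* if this holds with $\beta=0$;

(b) *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;

(c) *quasimonotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$.

Multiplying a pseudomonotone operator by a positive function preserves (b). Multiplying it by a nonnegative function gives (c). We write $t_+=\max\{t,0\}$ and denote the metric projection onto $K$ by $P_K$. The next three lemmas are standard.

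**Lemma 1.** *Let $K\subset H$ be nonempty, closed and convex, and let $u\in H$, $y\in K$. Then*

*(i) $\langle u-P_Ku,y-P_Ku\rangle\le0$;*

*(ii) $\|u-y\|^2\ge\|u-P_Ku\|^2+\|y-P_Ku\|^2$;*

*(iii) $\|y-P_K(y-u)\|\le2\|y-P_K(y-u/2)\|$.*

**Lemma 2** ([11, Chapter III])**.** *If $K$ is nonempty, bounded, closed and convex, and $G$ is monotone and continuous, then $VI(K,G)\ne\emptyset$.*

**Lemma 3.** *Let $0<\gamma<1$ and $(1-z)^\gamma=\sum_{l\ge0}c_lz^l$.*

*(i) We have $c_0=1$, $c_l<0$ for $l\ge1$, and $\sum_{l\ge1}|c_l|=1$.*

*(ii) For $n\ge1$,*
$$\sum_{l\ge1}|c_l|\min\{l,n\}=\sum_{l=0}^{n-1}(n-l)c_l=\prod_{k=1}^{n-1}\Big(1+\frac{1-\gamma}{k}\Big)\le e\,n^{1-\gamma}.$$

*(iii) For $0<|\theta|\le\pi$, the number $(1-e^{i\theta})^\gamma$ has modulus $|2\sin(\theta/2)|^\gamma$ and an argument of absolute value $\gamma(\pi-|\theta|)/2$.*

In (ii), the middle expressions both equal the coefficient of $z^{n-1}$ in $(1-z)^{\gamma-2}$.

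A **method** knows $C$ and $G$ and may compute freely with them. It learns about $A,S,B,B^*$ only by evaluating them at adaptively chosen points, and its cost is the number of these evaluations. A randomized method chooses its queries and its output as measurable functions of a random seed and of the earlier answers.

## 3. Main Results

**Assumption 1.**

(C1) *$C$ is a nonempty closed convex subset of the closed unit ball of $H_1$. The operator $A:H_1\to H_1$ is quasimonotone and $1$-Lipschitz, and $\|Ax\|\le1$ on $C$.*

(C2) *$B$ is linear with $\|B\|\le1$, and $S$ is nonexpansive.*

(C3) *$G$ is $1$-Lipschitz and $\beta$-strongly monotone for some $\beta\in[0,1]$, and $\|Gx\|\le1$ on $C$.*

(C4) *The set $\Gamma$ in (1) is nonempty.*

The set $\Gamma$ is then bounded, closed and convex, so (1) has a solution by Lemma 2.

### A polynomial bound under (P)

Put $\nu(y)=Ay/\|Ay\|$ if $Ay\ne0$, and $\nu(y)=0$ otherwise.

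**Lemma 4.** *Assume (C1). Let $y\in C$ satisfy $Ay\neq0$ or $y\in M(C,A)$. Then*
$$\langle Aw,y-w\rangle\le4\langle\nu(y),y-w\rangle_+\qquad\forall w\in C. \tag{3}$$

*Proof.* Suppose that $g:=\langle Aw,y-w\rangle>0$. Then $y\notin M(C,A)$, so $Ay\ne0$. Also $g\le2$. For $0<r<g/4$ and $w_r=w+r\nu(y)$,
$$\langle Aw_r,y-w_r\rangle\ge\langle Aw,y-w_r\rangle-r\|y-w_r\|\ge g-r-r(2+r)>0.$$
Quasimonotonicity gives $\langle Ay,y-w_r\rangle\ge0$, that is, $\langle\nu(y),y-w\rangle\ge r$. Let $r\to g/4$. ◄

Under (P), every zero of $A$ in $C$ is a Minty solution, so (3) holds for all $y\in C$. Lemma 4 also shows that (P) holds whenever $A$ has no zero in $C$.

Fix $\varepsilon\in(0,1)$ and set
$$\delta=\varepsilon^2/132,\qquad \eta=\varepsilon^2/1024,\qquad J=\lceil\delta^{-2}\rceil.$$
We allow an evaluation of $A$ at $y$ to return any vector $v$ with
$$\|v-Ay\|\le10^{-5}\varepsilon^4\|Ay\|. \tag{4}$$
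Put $\tilde\nu=v/\|v\|$, with $\tilde\nu=0$ if $v=0$. Then $\|\tilde\nu-\nu(y)\|\le2\cdot10^{-5}\varepsilon^4\le\delta^2/2$.

**Algorithm 1.** The algorithm stores a finite set $Y$ and a closed convex set $Z$, and it uses three procedures.

**Test$(x)$**, for $x\in C$. Compute $r=Bx-SBx$. If $\|r\|>\delta$, reject $x$ with the cut
$$W=\{p:\langle B^*r,x-p\rangle\ge\|r\|^2/2\}. \tag{5}$$
Otherwise, let $X=\{y\in C:\|y-x\|\le\delta\}$ and $y_1=x$. For $i=1,\dots,J$, obtain $\tilde\nu_i$ at $y_i$ and set $y_{i+1}=P_X(y_i-\delta J^{-1/2}\tilde\nu_i)$. Define
$$\ell(p)=\frac1J\sum_{i=1}^J\langle\tilde\nu_i,p-y_i\rangle-\delta^2.$$
Accept $x$ if $\ell(x')\le0$ for some $x'\in C$ with $\|x'-x\|\le\delta/2$. Otherwise, reject $x$ with the cut $W=\{p:\ell(p)\le0\}$.

**Find$(D)$**, for a closed convex $D\subset C$. If $D=\emptyset$, report failure. Otherwise, test $x=P_D(0)$. If $x$ is accepted, return it. If not, replace $D$ by $D\cap W$ and repeat.

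**Project$(u)$**, for $\|u\|\le2$. Run the following phase for $\theta=4,2,1,\frac12,\dots$, ending with the first $\theta\le\eta$.

> Put $a=P_{\operatorname{conv}Y}(u)$ and call Find on $\{p\in Z:\langle u-a,p-a\rangle\ge\theta\}$. If a point is returned, add it to $Y$ and repeat. On failure, replace $Z$ by $\{p\in Z:\langle u-a,p-a\rangle\le\theta\}$ and end the phase.

Return the last $a$.

**Initialization:** Let $x_0=\text{Find}(C)$, $Y=\{x_0\}$, $Z=C$ and $n=0$.

**Step 1.** Compute $w_n=\text{Project}(x_n-\frac12Gx_n)$. If $\|x_n-w_n\|\le\varepsilon/8$, stop and output $w_n$.

**Step 2.** Compute $x_{n+1}=\text{Project}(x_n-\frac12Gw_n)$, increase $n$ by one and go to Step 1.

**Lemma 5.** *Let Assumption 1 and (P) hold.*

*(i) If Test rejects $x$, then $\Gamma\subset W$, and $\|p-x\|>\delta/2$ for all $p\in C\cap W$.*

*(ii) Every convex combination $x$ of accepted points satisfies the first two inequalities in (2), and*
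$$\langle Aw,x-w\rangle\le33\delta\qquad\forall w\in C. \tag{6}$$

*(iii) Find$(D)$ uses $O(\delta^{-4})$ evaluations. It either returns an accepted point of $D$ or fails, and it fails only if $D\cap\Gamma=\emptyset$.*

*Proof.* (i) For $p\in\Gamma$ we have $\|SBx-Bp\|\le\|Bx-Bp\|$. Squaring shows that $p$ lies in the set (5). Every point of that set is at distance at least $\|r\|/2$ from $x$.

For the second cut, the error bound on $\tilde\nu_i$ gives
$$\ell(p)\le\frac1J\sum_{i=1}^J\langle\nu(y_i),p-y_i\rangle\qquad\forall p\in C. \tag{7}$$
The right side is nonpositive on $M(C,A)$. The distance bound is the rejection rule itself.

(ii) First let $x$ be accepted, and put $h=\delta J^{-1/2}$. For $p\in X$,
$$2h\langle\tilde\nu_i,y_i-p\rangle\le\|y_i-p\|^2-\|y_{i+1}-p\|^2+h^2.$$
Summation gives $\ell(p)\ge-\delta J^{-1/2}-\delta^2\ge-2\delta^2$ on $X$.

For $w\in C$, the point $x'+\frac\delta4(w-x')$ belongs to $X$. Since $\ell$ is affine and $\ell(x')\le0$, we get $\ell(w)\ge-8\delta$. By (7), some $i$ has $\langle\nu(y_i),y_i-w\rangle\le8\delta$. Now (3) and $\|x-y_i\|\le\delta$ give (6). This inequality is affine in $x$, so it passes to convex combinations.

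Next let $x=\sum_jt_ja_j$ be a convex combination of accepted points. Put $x^+=P_C(x-Ax)$ and $w=(x+x^+)/2$. Lemma 1(i) gives $\langle Ax,x-x^+\rangle\ge\|x-x^+\|^2$. Hence
$$\tfrac14\|x-x^+\|^2\le\langle Aw,x-w\rangle\le33\delta,$$
so $\|x-x^+\|\le\varepsilon$. Finally, $\|SBx-Ba_j\|\le\|Bx-Ba_j\|+\delta$, and therefore
$$\|SBx-Bx\|^2=\sum_jt_j\big(\|SBx-Ba_j\|^2-\|Bx-Ba_j\|^2\big)\le4\delta+\delta^2\le\varepsilon^2.$$

(iii) No cut removes a point of $\Gamma$. By (i) and Lemma 1(ii), the squared norm of the tested point grows by at least $\delta^2/4$ from one test to the next. Thus there are at most $1+4\delta^{-2}$ tests, each of cost $O(J)$. ◄

**Lemma 6.** *Let Assumption 1 and (P) hold. Throughout Algorithm 1,*
$$\operatorname{conv}Y\cup\Gamma\subset Z\subset C. \tag{8}$$
*Each call Project$(u)$ makes $O(\eta^{-1})$ calls to Find. On its return, and at every later time, its output $a$ satisfies*
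$$a\in\operatorname{conv}Y,\qquad\langle u-a,p-a\rangle\le\eta\quad\forall p\in Z. \tag{9}$$

*Proof.* The initial call to Find succeeds because $\Gamma\neq\emptyset$. Every new point of $Y$ is taken from $Z$. A cut applied to $Z$ keeps $\operatorname{conv}Y$ by Lemma 1(i), and it keeps $\Gamma$ by Lemma 5(iii). This proves (8). Since $Y$ only grows and $Z$ only shrinks, (9) follows.

At the start of the phase with threshold $\theta$, we have $\langle u-a,p-a\rangle\le2\theta$ on $Z$. In the first phase this follows from $\|u-a\|\le3$ and $\|p-a\|\le2$. In later phases it is the preceding cut. Hence $\|u-p\|^2\ge\|u-a\|^2-4\theta$ on $Z$, and the squared distance from $u$ to $\operatorname{conv}Y$ can fall by at most $4\theta$ during the phase.

If Find returns $p$, then
$$\|u-a-\tfrac\theta4(p-a)\|^2\le\|u-a\|^2-\theta^2/4.$$
So the phase makes at most $1+16/\theta$ calls. Summing over the thresholds gives $O(\eta^{-1})$. ◄

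**Theorem 1.** *Let Assumption 1 and (P) hold; in particular, $A$ may be any pseudomonotone operator satisfying (C1). Let $\varepsilon\in(0,1)$, and let $A$ be evaluated with accuracy (4). Then Algorithm 1 outputs an $\varepsilon$-solution after at most*
$$c\,\varepsilon^{-10}\min\{\varepsilon^{-2},\ \beta^{-1}\ln(2/\varepsilon)\}$$
*evaluations. Here $c$ is an absolute constant, and $\beta^{-1}=\infty$ if $\beta=0$.*

*Proof.* Suppose that the stopping test fails for $n=0,\dots,T-1$. Let $K$ be the set $Z$ after $x_T$ has been computed, and choose $z\in VI(K,G)$ by Lemma 2. All iterates computed so far lie in $K$. By (9), for $n<T$,
$$\langle x_n-\tfrac12Gw_n-x_{n+1},z-x_{n+1}\rangle\le\eta,\qquad\langle x_n-\tfrac12Gx_n-w_n,x_{n+1}-w_n\rangle\le\eta.$$
Add these inequalities and use $\langle Gw_n,z-w_n\rangle\le-\beta\|w_n-z\|^2$. We obtain
$$\begin{aligned}\|x_{n+1}-z\|^2&\le\|x_n-z\|^2-\|x_n-w_n\|^2-\|x_{n+1}-w_n\|^2\\&\quad+\|x_n-w_n\|\|x_{n+1}-w_n\|-\beta\|w_n-z\|^2+4\eta\\&\le\|x_n-z\|^2-\tfrac12\|x_n-w_n\|^2-\beta\|w_n-z\|^2.\end{aligned}$$
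The last step uses $\|x_n-w_n\|^2>\varepsilon^2/64=16\eta$.

Summation gives $T\le512\varepsilon^{-2}$. The same estimate gives $\|x_{n+1}-z\|^2\le(1-\beta/4)\|x_n-z\|^2$, and so
$$\varepsilon^2/128\le\|x_{T-1}-z\|^2\le4(1-\beta/4)^{T-1}.$$
Thus the algorithm stops after $O(\min\{\varepsilon^{-2},\beta^{-1}\ln(2/\varepsilon)\})$ iterations. By Lemmas 5 and 6, each costs $O(\eta^{-1}\delta^{-4})=O(\varepsilon^{-10})$ evaluations.

The output $w_n$ lies in $\operatorname{conv}Y$, so Lemma 5(ii) bounds its residuals. For $p\in\Gamma$, (8) and (9) give
$$\langle Gw_n,p-w_n\rangle\ge\langle Gx_n,p-w_n\rangle-2\|x_n-w_n\|\ge-2\eta-6\|x_n-w_n\|\ge-\varepsilon.$$
◄

**Remark 1.** If $\beta>0$, the outputs $x^\varepsilon$ converge strongly to the solution $z$ of (1) as $\varepsilon\to0$, with no weak continuity assumption on $A$. Indeed, their weak cluster points lie in $\Gamma$, by (6) and the demiclosedness of $I-S$. Moreover, $\beta\|x^\varepsilon-z\|^2\le\varepsilon+\langle Gz,z-x^\varepsilon\rangle$.

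### A lower bound without (P)

Fix $\beta\in(0,1/2]$ and an integer $N\ge1$, and put
$$\omega=\arcsin\beta,\qquad\rho=\pi/\omega,\qquad\lambda=\ln(8N)>2.$$
The letters $\delta$ and $\eta$ will be given new values. We regard $\mathbb C^m$ as a real Hilbert space with $\langle x,y\rangle=\operatorname{Re}(x,y)$, where the Hermitian product $(\cdot,\cdot)$ is linear in its first argument. The upper-level operator is
$$Gx=e^{i(\pi/2-\omega)}x. \tag{10}$$
It is a linear isometry with $\langle Gx,x\rangle=\beta\|x\|^2$.

**Lemma 7.** *For every $\Delta>0$ there is a complex basis $d_1,\dots,d_N$ of $\mathbb C^N$ such that*

*(i) $\|d_k\|=\Delta$ for all $k$, and $\langle Gd_j,d_k\rangle=0$ for $j<k$;*

*(ii) $\|d_1+\dots+d_N\|\le3N^{1/\rho}\Delta$;*

*(iii) $\|b\|\le\lambda\|a+ib\|$ whenever $a$ and $b$ are real linear combinations of the $d_k$.*

*Proof.* Let $\gamma=1-2/\rho-2/(\pi\lambda)$, which lies in $(0,1)$ because $\rho\ge6$. Put
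$$g(\theta)=\operatorname{Re}\big[e^{i\omega}(1-e^{i\theta})^\gamma\big].$$
We have $\omega+\gamma\pi/2=\pi/2-1/\lambda$ and $\sin(1/\lambda)\ge\lambda^{-2}$. Lemma 3(iii) therefore gives
$$\lambda^{-2}|2\sin(\theta/2)|^\gamma\le g(\theta)\le|2\sin(\theta/2)|^\gamma. \tag{11}$$

Take $d_k=e^{ik\theta}$ in $L^2([-\pi,\pi],g\,d\theta/2\pi)$. These functions are linearly independent, and we identify their span isometrically with $\mathbb C^N$. With $c_l$ as in Lemma 3,
$$(d_k,d_k)=\cos\omega,\qquad(d_j,d_k)=\tfrac12e^{i\omega}c_{k-j}\quad(j<k).$$
Hence $(Gd_j,d_k)$ is purely imaginary for $j<k$. By Lemma 3(ii),
$$\|d_1+\dots+d_N\|^2=\cos\omega\sum_{l=0}^{N-1}(N-l)c_l\le e^{1+2/\pi}N^{2/\rho}\cos\omega\le9N^{2/\rho}\cos\omega.$$

The function $a-ib$ is obtained from $f=a+ib$ as $\overline{f(-\theta)}$. Thus (11) gives $\|a-ib\|\le\lambda\|a+ib\|$, and $2\|b\|\le(1+\lambda)\|a+ib\|$. A common rescaling of the $d_k$ finishes the proof. ◄

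**Lemma 8.** *Let $K_1\supset\dots\supset K_N$ be nonempty closed affine subspaces of a real Hilbert space $H$, and let $\delta>0$. There are operators $V_1,\dots,V_N$ on $H$, with $V_j$ determined by $K_1,\dots,K_j$, $N$ and $\delta$, such that $V:=V_N$ has the following properties.*

*(i) $V$ is pseudomonotone and vanishes on $K_N$.*

*(ii) $\|Vx\|\le1$ for all $x$, and $V$ is $(8\lambda/\delta)$-Lipschitz.*

*(iii) If $\operatorname{dist}(x,K_j)\ge\delta$, then $Vx=V_jx$ and $\|Vx\|>1/4$.*

*Proof.* Put $r_k(x)=x-P_{K_k}x$ and $s_k=\|r_k\|$. The normal spaces of the $K_k$ increase with $k$. Hence $s_j\le s_k$ and $\langle r_j,r_k\rangle=s_j^2$ for $j\le k$. With $\sigma=\delta/(2\lambda)$, define
$$f_k=\sqrt{1+s_k^2/\sigma^2},\qquad b_k=\sigma\nabla f_k=\frac{r_k}{\sigma f_k},\qquad q_k=e^{f_k-2\lambda},\qquad Q_k=q_1+\dots+q_k,$$
and $Q_0=0$. The functions $f_k$ and $q_k$ are convex. Both $f_k$ and $b_k$ are $\sigma^{-1}$-Lipschitz, and $\|b_k\|\le1$. Set
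$$\mu_k=\min\{1,Q_k\}-\min\{1,Q_{k-1}\},\qquad V_jx=\sum_{k\le j}\mu_k(x)b_k(x).$$

(i) For $t\in[0,N]$, let
$$a_k(t)=\min\{1,(t-k+1)_+\},\qquad\Phi_t=\sum_ka_k(t)q_k.$$
Then $\Phi_t(x)$ is convex in $x$, and it is continuous and strictly increasing in $t$. Let $t_x$ be the largest $t\in[0,N]$ with $\Phi_t(x)\le1$. Then $\Phi_{t_x}(x)=1$ if $t_x<N$. Moreover,
$$\mu_k(x)=a_k(t_x)q_k(x),\qquad Vx=\sigma\nabla\Phi_t(x)\big|_{t=t_x}.$$

Suppose that $\langle Vx,y-x\rangle\ge0$ and $\langle Vy,x-y\rangle>0$. Convexity gives
$$\Phi_{t_x}(y)\ge\Phi_{t_x}(x),\qquad\Phi_{t_y}(x)>\Phi_{t_y}(y).$$
These inequalities are incompatible if $t_x=t_y$. If $t_x<t_y$, then $\Phi_{t_x}(y)<1=\Phi_{t_x}(x)$, which contradicts the first. If $t_y<t_x$, the second fails in the same way. So $V$ is pseudomonotone. All the $b_k$ vanish on $K_N$.

(ii) The bound $\|Vx\|\le1$ follows from $\sum_k\mu_k=\min\{1,Q_N\}$. Let $d=\|x-y\|/\sigma$, and assume without loss of generality that $t_x\le t_y$. Then $\mu_k(y)\ge e^{-d}\mu_k(x)$, so
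$$\sum_k(\mu_k(x)-\mu_k(y))_+\le d.$$
Also $|\ln Q_N(x)-\ln Q_N(y)|\le d$, so the total weights at $x$ and $y$ differ by at most $d$. Therefore $\sum_k|\mu_k(x)-\mu_k(y)|\le3d$, and $\|Vx-Vy\|\le4d$.

(iii) Here $q_j(x)>1$. Let $n\le j$ be the first index with $Q_n(x)\ge1$. The weights sum to one and vanish after the index $n$, so $Vx=V_jx$.

The indices with $f_k<\lambda$ carry total weight at most $Ne^{-\lambda}=1/8$. Hence the first index $l$ with $f_l\ge\lambda$ satisfies $l\le n$. We have $s_k/\sigma\ge\frac{\sqrt3}2f_k$ for $k\ge l$, and $f_k<2\lambda$ for $k<n$. Taking inner products of $Vx$ with $r_n/s_n$ and with $r_l/s_l$ gives
$$\|Vx\|\ge\tfrac{\sqrt3}2\mu_n,\qquad\|Vx\|\ge\tfrac{\sqrt3}4\big(\tfrac78-\mu_n\big).$$
Thus $\|Vx\|\ge7\sqrt3/48>1/4$. ◄

We now define the hard problems. Let $H_1=H_2=\mathbb C^m$, let $C$ be the closed unit ball, let $B=S=I$, and let $G$ be given by (10). Put
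$$\delta=\frac{\beta^2}{1300\,\lambda N^{1/\rho}},\qquad\Delta=\frac{27\delta}\beta,\qquad\tau=\frac{\delta}{\lambda\sqrt N},\qquad\varepsilon_N=\frac{10^{-5}\beta^2}{\lambda^2N^{1/\rho}}.$$

Let $u_1,\dots,u_N\in\mathbb C^m$ be orthonormal for the Hermitian product. Embed the vectors of Lemma 7 by sending their Gram–Schmidt basis to $u_1,\dots,u_N$. Let $E_k$ be the real span of $d_1,\dots,d_k$ and let $z_k=d_1+\dots+d_k$, with $E_0=\{0\}$ and $z_0=0$. Then $U_k:=E_k+iE_k$ is the complex span of $u_1,\dots,u_k$. Define
$$K_k=z_k+(GE_k)^\perp=z_N+(GE_k)^\perp,\qquad s_k(x)=\operatorname{dist}(x,K_k).$$
Orthogonal complements are real, and the equality follows from Lemma 7(i). The $K_k$ decrease, and $K_k$ depends only on $u_1,\dots,u_k$.

Let $V$ be the operator of Lemma 8. Put
$$t_k(x)=\Big(\sum_{l=k}^N\big(|(x,u_l)|-\tau\big)_+^2\Big)^{1/2}\quad(1\le k\le N),\qquad t_0=\infty,\qquad h(s)=\min\{1,(s/\delta-1)_+\},$$
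and define
$$\varphi(x)=\min\Big\{(2-\|x\|)_+,\ \max_{1\le k\le N}\min\{h(\lambda t_{k-1}(x)),\,h(s_k(x))\}\Big\},\qquad Ax=\frac{\delta}{9\lambda}\varphi(x)Vx. \tag{12}$$

The function $\varphi$ takes values in $[0,1]$ and is $(\lambda/\delta)$-Lipschitz. By Lemma 8, $A$ is quasimonotone, $1$-Lipschitz and bounded by one, and $K_N\cap C\subset M(C,A)$. With $R=1/(8\lambda)$, Lemma 7(ii) and the choice of constants give
$$\|z_N\|\le\beta R/2,\qquad\varepsilon_N\le\beta R^2/2,\qquad\varepsilon_N<\delta/(36\lambda). \tag{13}$$
In particular $z_N\in\Gamma$, so Assumption 1 holds.

**Lemma 9.** *Let $x\in C$ satisfy $|(x,u_N)|\le\tau$ and $\langle Gx,p-x\rangle\ge-\varepsilon_N$ for all $p\in K_N\cap C$. Then $\varphi(x)=1$ and $\|x-P_C(x-Ax)\|>\varepsilon_N$.*

*Proof.* Taking $p=z_N$ gives $\beta\|x\|^2\le\|x\|\|z_N\|+\varepsilon_N$. By (13), $\|x\|\le R$.

Since $t_N(x)=0$, there is a least $k\ge1$ with $\lambda t_k(x)<2\delta$. For this index $h(\lambda t_{k-1}(x))=1$. We claim that $s_k(x)\ge2\delta$.

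Suppose that $s_k(x)<2\delta$. Let $v$ and $y$ be the orthogonal projections of $x$ onto $U_N$ and $U_{k-1}$. Then
$$s_k(v)=s_k(x),\qquad\|v-y\|\le t_k(x)+\tau\sqrt N\le3\delta/\lambda.$$
For $p\in K_N\cap C\cap U_N$ we have
$$\langle Gv,p-v\rangle=\langle Gx,p-x\rangle+\beta\|x-v\|^2\ge-\varepsilon_N.$$

Let $D=\operatorname{dist}(v,E_N)$ and $\xi=(v-P_{E_N}v)/D$, with $\xi=0$ if $D=0$. Since $G$ is an isometry, $p=z_N-\frac12G\xi$ belongs to $K_N\cap C\cap U_N$. This choice of $p$ gives
$$D/2\le\varepsilon_N+\langle Gv,z_N-v\rangle.$$

Write $y=a+ib$ with $a,b\in E_{k-1}$, and put $\zeta=\|v-a\|$. By Lemma 7(iii), $\|b\|\le\lambda\operatorname{dist}(y,E_N)\le\lambda D+3\delta$. Hence
$$\zeta\le\lambda D+\tfrac92\delta.$$
The point $a'=P_{E_k}v$ satisfies $\|a'\|\le R$ and $\|v-a'\|\le\zeta$, and $Ga'$ is normal to $K_k$. Therefore
$$\langle Gv,z_N-v\rangle\le Rs_k(v)+\zeta\|z_N-v\|\le2R(\delta+\zeta).$$
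The last three displays give $\zeta\le2\lambda\varepsilon_N+\frac12(\delta+\zeta)+\frac92\delta$. Thus $\zeta\le11\delta$, and $s_k(a)\le13\delta$.

For $j\in\{k-1,k\}$ we have $a-z_j\in E_j$. By Lemma 7(i),
$$\beta\|a-z_j\|^2=\langle G(a-z_j),a-z_N\rangle\le\|a-z_j\|\,s_k(a).$$
It follows that $\Delta=\|z_k-z_{k-1}\|\le26\delta/\beta$, contrary to the choice of $\Delta$. This proves the claim.

Consequently $\varphi(x)=1$. Lemma 8 gives $\delta/(36\lambda)<\|Ax\|\le\delta$. Since $\|x\|\le R$, the point $x-Ax$ lies in $C$. The residual is therefore $\|Ax\|$, which exceeds $\varepsilon_N$ by (13). ◄

**Theorem 2.** *Let $0<\beta\le1/2$, $\rho=\pi/\arcsin\beta$, $N\ge1$ and*
$$0<\varepsilon\le10^{-5}\beta^2N^{-1/\rho}\big(\ln(8N)\big)^{-2}.$$
*There is a dimension $m=m(N,\beta)$ with the following property. Let $C$ be the unit ball of $\mathbb C^m$, let $B=S=I$, and let $G$ be given by (10). For every randomized method that makes fewer than $N$ exact evaluations of $A$, there is an operator $A$ satisfying Assumption 1 for which the method outputs an $\varepsilon$-solution with probability at most $1/10$.*

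*Proof.* Take $m\ge N+40N^2/\tau^2$. Choose $u_1,\dots,u_N$ as the first columns of a Haar-distributed unitary matrix, independently of the seed, and define $A$ by (12).

Let $A_j$ be obtained from (12) by three changes: replace $V$ by $V_j$, take the maximum over $k\le j$, and keep only the terms with $l<j$ in the sums $t_k$. Then $A_j$ depends only on $u_1,\dots,u_j$. We claim that $Ax=A_jx$ whenever
$$\|x\|\ge2\qquad\text{or}\qquad|(x,u_l)|\le\tau\ \text{ for all } l\ge j. \tag{$*_j$}$$
In the first case both operators vanish. In the second, the terms with $k>j$ in the maximum vanish, so the two scalar factors agree. If this factor is positive, then $s_j(x)>\delta$, and Lemma 8(iii) gives $Vx=V_jx$.

We may assume that the method makes exactly $N-1$ queries. Consider the simulated run in which the $j$-th query $x_j$ is answered by $A_jx_j$, and call its output $x_N$. Then $x_j$ depends only on the seed and on $u_1,\dots,u_{j-1}$. Given these, each $u_l$ with $l\ge j$ is uniform on the unit sphere of a complex subspace of dimension $m-j+1$. Markov's inequality gives
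$$\mathbb P\big(\|x_j\|<2,\ |(x_j,u_l)|>\tau\big)\le\frac4{(m-N)\tau^2}.$$

By a union bound, with probability at least $9/10$ every $x_j$ satisfies $(*_j)$. On this event the simulated run equals the true run, by induction on $j$. Its output is not an $\varepsilon$-solution, by Lemma 9. Fubini's theorem now gives a fixed choice of $u_1,\dots,u_N$ with the required property. ◄

**Corollary 1.** *Consider methods that find an $\varepsilon$-solution with probability at least $1/2$ under Assumption 1, in every finite dimension.*

*(i) For fixed $\beta\in(0,1/2]$ and small $\varepsilon$, their worst-case cost is at least $c_\beta(\varepsilon\ln^2(1/\varepsilon))^{-\pi/\arcsin\beta}$, where $c_\beta>0$.*

*(ii) For $\varepsilon\le10^{-8}$ and $\beta=50\varepsilon^{1/4}$, it is at least $\lfloor\frac18\exp(0.06\,\varepsilon^{-1/4})\rfloor$.*

*Proof.* For (i), take
$$N=\Big\lfloor\Big(\frac{10^{-5}\beta^2}{\rho^2\varepsilon\ln^2(1/\varepsilon)}\Big)^{\rho}\Big\rfloor.$$
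For small $\varepsilon$ we have $N\ge1$ and $\ln(8N)\le\rho\ln(1/\varepsilon)$, so Theorem 2 applies.

For (ii), take $N=\lfloor e^\rho/8\rfloor$ and use $3/\beta\le\rho\le\pi/\beta$. Then $\varepsilon_N\ge10^{-5}\beta^4/(\pi^2e)\ge(\beta/50)^4=\varepsilon$. ◄

**Corollary 2.** *Fix any $\eta\in(0,1]$, and suppose that evaluations of $A$ may have absolute error at most $\eta$. Then the lower bounds of Theorem 2 and Corollary 1 hold even if $A$ is required to be pseudomonotone on the whole space.*

*Proof.* Replace $\varphi$ by $\max\{\varphi,\eta\}$ in the definition of $A$ in (12), and call the resulting operator $A^\eta$. It is a positive multiple of $V$ at each point, so it is pseudomonotone. It satisfies Assumption 1, and $K_N\cap C\subset M(C,A^\eta)$.

Since $\|A^\eta x-Ax\|\le\eta$, the value $Ax$ is an admissible answer to a query for $A^\eta x$. The two operators agree where $\varphi=1$, so Lemma 9 also holds for $A^\eta$. The proof of Theorem 2 applies unchanged. ◄

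### Sharpness of the exponent

**Proposition 1.** *Let Assumption 1 hold with $0<\beta\le1/2$, and let $\varepsilon\in(0,1)$. With exact evaluations, a deterministic method finds an $\varepsilon$-solution at cost $O\big((100\beta^{-1/2}\varepsilon^{-1})^{\rho}\big)$, where $\rho=\pi/\arcsin\beta$.*

*Proof.* Start with $C_1=C$. Given $C_j$, take $x_j\in VI(C_j,G)$ and compute
$$w_j=P_C(x_j-\tfrac12Ax_j),\qquad v_j=x_j-w_j-\tfrac12(Ax_j-Aw_j).$$
Obtain $C_{j+1}$ by intersecting $C_j$ with the cut (5) at $x_j$ and with the projection and contraction cut $\{p:\langle v_j,p-w_j\rangle\le0\}$ of [10]. The latter contains $M(C,A)$, by Lemma 1(i). Hence $\Gamma\subset C_j$, and each $x_j$ satisfies the third inequality in (2).

We have $\langle v_j,x_j-w_j\rangle\ge\frac12\|x_j-w_j\|^2$ and $\|v_j\|\le\frac32\|x_j-w_j\|$. Together with Lemma 1(iii) and (5), this shows that $\|x_{j+1}-x_j\|>\varepsilon/6$ unless $x_j$ is an $\varepsilon$-solution. Put $\alpha=2/\rho$. It suffices to prove
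$$\sum_{j=1}^{n-1}\|x_{j+1}-x_j\|^2\le137\beta^{-1}n^{1-\alpha}. \tag{14}$$
Indeed, if $n\ge2$ and none of $x_1,\dots,x_{n-1}$ is an $\varepsilon$-solution, then (14) gives $n^\alpha\le10^4/(\beta\varepsilon^2)$.

Regard $\mathbf x=(x_1,\dots,x_n)$ as a periodic sequence in $H_1^n$. Let $U$ be the cyclic shift $(U\mathbf x)_j=x_{j+1}$. With the coefficients of Lemma 3 for $\gamma=\alpha$, put
$$\mathcal D=(I-U)^\alpha=\sum_{l\ge1}|c_l|(I-U^l).$$
Let $y_j=x_j-\beta Gx_j$. The quantity $\langle Gx_j,x_j-x_{j+l}\rangle$ is nonpositive if $j+l\le n$, and it is at most $2$ otherwise. Lemma 3(ii) gives
$$\langle\mathbf x-\mathbf y,\mathcal D\mathbf x\rangle\le2\beta e\,n^{1-\alpha}. \tag{15}$$

The map $I-\beta G$ is $q$-Lipschitz with $q=\sqrt{1-\beta^2}=\cos\omega$. Hence
$$\langle\mathbf y,\mathcal D\mathbf y\rangle=\tfrac12\sum_{l\ge1}|c_l|\sum_j\|y_j-y_{j+l}\|^2\le q^2\langle\mathbf x,\mathcal D\mathbf x\rangle.$$
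Complexify and apply the unitary discrete Fourier transform. At a frequency $0<|\theta|\le\pi$, the multiplier of $\mathcal D$ is $s^\alpha e^{i\psi}$, where $s=|2\sin(\theta/2)|$ and $|\psi|=\omega(1-|\theta|/\pi)$. The multiplier vanishes at $\theta=0$. Young's inequality gives
$$\langle\mathbf y,\mathcal D\mathbf x\rangle\le\frac{\langle\mathbf y,\mathcal D\mathbf y\rangle}{2q^2}+\sum_{\theta\ne0}\frac{q^2s^\alpha}{2\cos\psi}\|\hat x(\theta)\|^2.$$

Concavity of the cosine gives $\cos\psi-q\ge(1-q)|\theta|/\pi\ge\beta^2s/(2\pi)$. Also $s^\alpha\ge s/2$. Therefore
$$\langle\mathbf x-\mathbf y,\mathcal D\mathbf x\rangle\ge\frac12\sum_{\theta\ne0}s^\alpha(\cos\psi-q)\|\hat x(\theta)\|^2\ge\frac{\beta^2}{8\pi}\|(I-U)\mathbf x\|^2.$$
Combining this with (15) proves (14), since $16\pi e<137$. ◄

## 4. Numerical Example

We evaluate the proved exponents for several condition numbers of $G$; no computer experiment is involved. Each entry is an exponent of $1/\varepsilon$ in the dimension-free cost under Assumption 1, for fixed $\beta$ and up to logarithmic factors.

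| Condition number $1/\beta$ | Pseudomonotone $A$ (upper bound) | Quasimonotone $A$ (exact exponent) |
|---|---|---|
| 2 | 6 | 6 |
| 4 | 10 | 12.43… |
| 10 | 10 | 31.36… |
| 100 | 10 | 314.15… |

The two classes are separated whenever $1/\beta>1/\sin(\pi/10)=1+\sqrt5$. Thus no choice of inertial parameters, step sizes or memory can carry a guarantee such as Theorem 1 from pseudomonotone to all quasimonotone lower levels.

We do not claim that the exponents $10$ and $12$ in Theorem 1 are optimal. That theorem also uses the nonexpansiveness of $S$, and it does not cover the general demimetric mappings of [15].
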